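# A Short Proof of Asymptotic Normality for the Local Polynomial Estimator with Ordinary Smooth Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle, Fan and Carroll (2009) constructed local polynomial estimators of a regression curve and its derivatives from a covariate measured with error. Their main theorem concerns ordinary smooth errors of known distribution and order $\beta>1$. It states that the estimators are asymptotically normal, with the bias they would have without measurement error. We give a short, self-contained proof. Centering at the solution of the expected normal equations removes the stochastic remainder, and a single $L^2$ limit of the deconvolution kernels yields both the variance and Lindeberg's condition. The argument uses only part of the original smoothness and kernel conditions. It needs no derivative of the error characteristic function, no moment of the response beyond the second and, for the bandwidth, only $h\to0$ and $nh^{2\beta+1}\to\infty$.

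**Keywords:** Central limit theorem, Deconvolution, Derivative estimation, Lindeberg condition, Local polynomial, Measurement errors.

## 1 Introduction

Suppose that the curve $m(x)=E(Y|X=x)$, or its derivative $m^{(\nu)}(x)$, is to be estimated from independent copies $(W_1,Y_1),\ldots,(W_n,Y_n)$ of $(W,Y)$. Here $W=X+U$, the unobserved covariate $X$ has density $f_X$, and the error $U$ is independent of $(X,Y)$ with known density $f_U$. Fan and Truong (1993) built a local constant estimator from the deconvolution kernel of Stefanski and Carroll (1990). Delaigle, Fan and Carroll (2009), hereafter DFC, extended it to local polynomials of any order $p$. Their main result, Theorem 3.1, gives the asymptotic bias, variance and distribution when the characteristic function of $U$ decays polynomially.

The proof in DFC expands the inverse of a random matrix, separately for the two parities of $p-\nu$. It computes the variance of the leading term from pointwise limits and tail bounds for the deconvolution kernels, and it then checks Lyapounov's condition. This takes ten auxiliary results (Lemma A.1, Propositions A.1–A.2 and Lemmas B.1–B.7 of their long version, whose numbering we use), together with Lemma 2.1 of Fan (1991).

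In this paper we prove the whole theorem from two short lemmas and one deterministic Taylor expansion. Two observations make this possible. First, if the estimator is centered at the solution of its expected normal equations, its error is exactly the inverse of a random matrix times a centered i.i.d. sum. The matrix then only has to converge in probability. Second, the rescaled summands converge in $L^2$ of a fixed product measure. This one fact gives both the limiting variance and Lindeberg's condition, so no tail bound on the kernels and no higher moment is needed.

We know of no other proof of the theorem for general $p$. The scheme used by DFC goes back to Fan (1991) for densities and Fan and Masry (1992) for regression; see also Fan and Liu (1997) and van Es and Gugushvili (2008). Huang and Zhou (2017) analyze a different estimator using the kernel lemmas of DFC, and Kato and Sasaki (2017) obtain confidence bands for $p=0$.

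Several of our ingredients are classical. Centering at the root of an expected estimating equation is familiar from misspecified models (Huber, 1967; White, 1980). Limits of rescaled deconvolution kernels and Parseval's identity are used in Fan (1991), Bissantz et al. (2007) and DFC. The bias expansion is the error-free one of Ruppert and Wand (1994) and Fan and Gijbels (1996). Our contribution is to combine them so that the remaining estimates become unnecessary.

## 2 Methodology

We recall the estimator and then record the two exact identities on which the proof rests.

### 2.1 The estimator

Fix a point $x$, integers $0\le\nu\le p$, a kernel $K$ and a bandwidth $h=h_n>0$. Let $\phi_U(t)=Ee^{itU}$ and $\phi_K(t)=\int e^{itu}K(u)\,du$. For $0\le k\le 2p$, put

$$
\psi_k(t)=i^{-k}\phi_K^{(k)}(t)=\int e^{itu}u^kK(u)\,du,\qquad
K_{U,k}(z)=\frac1{2\pi}\int e^{-itz}\frac{\psi_k(t)}{\phi_U(-t/h)}\,dt. \tag{2.1}
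$$

The functions $K_{U,k}$ depend on $h$. They are real, because changing $t$ to $-t$ conjugates the integrand.

Write $Z=(W-x)/h$, $Z_j=(W_j-x)/h$ and $\boldsymbol K_U(z)=\{K_{U,k+\ell}(z)\}_{0\le k,\ell\le p}$, and let $\boldsymbol e_1,\ldots,\boldsymbol e_{p+1}$ be the standard basis of $\mathbb R^{p+1}$. Set

$$
\widehat{\boldsymbol S}_n=\frac1{nh}\sum_{j=1}^n\boldsymbol K_U(Z_j),\qquad
\widehat{\boldsymbol T}_n=\frac1{nh}\sum_{j=1}^nY_j\boldsymbol K_U(Z_j)\boldsymbol e_1 .
$$

The estimator of DFC is

$$
\widehat m^{(\nu)}(x)=\nu!\,h^{-\nu}\boldsymbol e_{\nu+1}^\top\widehat{\boldsymbol\theta},\qquad
\widehat{\boldsymbol\theta}=\widehat{\boldsymbol S}_n^{-1}\widehat{\boldsymbol T}_n ,
$$

where we take $\widehat{\boldsymbol\theta}=0$ if $\widehat{\boldsymbol S}_n$ is singular.

### 2.2 Two exact identities

Define the nonrandom vector

$$
\boldsymbol\theta_h=(E\widehat{\boldsymbol S}_n)^{-1}E\widehat{\boldsymbol T}_n .
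$$

Under the conditions of section 3, the inverse exists for small $h$; see Appendix A.1. Whenever $\widehat{\boldsymbol S}_n$ is nonsingular,

$$
\widehat{\boldsymbol\theta}-\boldsymbol\theta_h
=\widehat{\boldsymbol S}_n^{-1}(\widehat{\boldsymbol T}_n-\widehat{\boldsymbol S}_n\boldsymbol\theta_h)
=\widehat{\boldsymbol S}_n^{-1}\,\frac1{nh}\sum_{j=1}^n\boldsymbol K_U(Z_j)(Y_j\boldsymbol e_1-\boldsymbol\theta_h). \tag{2.2}
$$

The summands are i.i.d., and they have mean zero by the definition of $\boldsymbol\theta_h$.

Next, given $(X,Y)$, the variable $Z$ has density $z\mapsto hf_U(x+hz-X)$. Let $\lambda$ be the product of the law of $(X,Y)$, in the coordinates $(u,y)$, with Lebesgue measure in the coordinate $z$. If $G(Y,Z)$ is nonnegative or integrable, then

$$
h^{-1}E\,G(Y,Z)=\int G(y,z)\,w_h\,d\lambda,\qquad w_h=f_U(x+hz-u). \tag{2.3}
$$

The measure $\lambda$ does not depend on $n$, and the weight $w_0=f_U(x-u)$ does not depend on $z$.

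## 3 Asymptotic normality

### 3.1 Conditions

We keep the notation of DFC. With $\mu_j=\int u^jK(u)\,du$ and $0\le k,\ell\le p$, let

$$
\boldsymbol S=(\mu_{k+\ell}),\quad \widetilde{\boldsymbol S}=(\mu_{k+\ell+1}),\quad
\boldsymbol\mu=(\mu_{p+1},\ldots,\mu_{2p+1})^\top,\quad
\widetilde{\boldsymbol\mu}=(\mu_{p+2},\ldots,\mu_{2p+2})^\top .
$$

**Condition R:**

(R1) $\phi_U$ has no zeros, and $t^\beta\phi_U(t)\to c$ as $t\to+\infty$, for some $c>0$ and $\beta>1$;

(R2) $K$ is real and symmetric, $\int K=1$, $\int(1+|u|^{2p+2})|K(u)|\,du<\infty$, $\boldsymbol S$ is nonsingular, and $|t|^\beta\phi_K^{(k)}(t)$ belongs to $L^1\cap L^2$ for $0\le k\le2p$;

(R3) $f_X$ is bounded, and it is positive and differentiable at $x$;

(R4) $EY^2<\infty$, $m^{(p+1)}$ exists and is bounded on $\mathbb R$, and $m^{(p+2)}(x)$ exists;

(R5) $h\to0$ and $nh^{2\beta+1}\to\infty$ as $n\to\infty$.

Condition R follows from the hypotheses of Theorem 3.1 of DFC:

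- (R1) is contained in their (3.1) and Condition A.
- (R2) is contained in their (B1) and Condition O, apart from the nonsingularity of $\boldsymbol S$, which their statement presupposes by using $\boldsymbol S^{-1}$.
- (R3) follows from their (B3), in which $f_X(x)>0$ and $f_X,f_X',f_X''$ are bounded.
- (R4) follows from their (B4), in which $m$ has $p+3$ bounded derivatives and $\tau^2(u)=E[\{Y-m(x)\}^2|X=u]$ is bounded.
- (R5) follows from their assumptions $h\to0$ and $nh^{2\beta+2\nu+1}\to\infty$.

We use two consequences of (R1). Since $\beta>1$, $\phi_U$ is integrable, so we may take $f_U$ bounded and continuous. Also, $(1+|t|^\beta)|\phi_U(t)|$ is continuous and positive, and it tends to $c$ as $|t|\to\infty$. It is therefore bounded away from zero, which gives a constant $C$ such that

$$
\frac{h^\beta|\psi_k(t)|}{|\phi_U(-t/h)|}\le C(1+|t|^\beta)|\psi_k(t)|,\qquad 0<h\le1. \tag{3.1}
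$$

As $\psi_k$ is bounded, the right side belongs to $L^1\cap L^2$ by (R2). In particular, each $K_{U,k}$ is well defined and bounded.

The limiting variance involves

$$
v=E\big[\{Y-m(x)\}^2f_U(x-X)\big]=(\tau^2f_X)*f_U(x)
$$

and

$$
\boldsymbol S^*=\Big(\frac{i^{\ell-k}}{2\pi c^2}\int|t|^{2\beta}\phi_K^{(k)}(t)\phi_K^{(\ell)}(t)\,dt\Big)_{0\le k,\ell\le p}.
$$

### 3.2 Asymptotic results

Define the bias by $b_\nu(h)=\nu!\,h^{-\nu}\boldsymbol e_{\nu+1}^\top\boldsymbol\theta_h-m^{(\nu)}(x)$.

**Theorem 3.1.** *Under Condition R,*

$$
\sqrt{nh^{2\beta+2\nu+1}}\,\big\{\widehat m^{(\nu)}(x)-m^{(\nu)}(x)-b_\nu(h)\big\}\xrightarrow{\mathcal L}N(0,\sigma_\nu^2), \tag{3.2}
$$

*where*

$$
\sigma_\nu^2=\boldsymbol e_{\nu+1}^\top\boldsymbol S^{-1}\boldsymbol S^*\boldsymbol S^{-1}\boldsymbol e_{\nu+1}\,\frac{(\nu!)^2\,v}{f_X^2(x)}
$$

*is positive if and only if $v>0$. Moreover:*

*(a) for odd $p-\nu$,*

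$$
b_\nu(h)=\boldsymbol e_{\nu+1}^\top\boldsymbol S^{-1}\boldsymbol\mu\,\frac{\nu!}{(p+1)!}m^{(p+1)}(x)h^{p+1-\nu}+o(h^{p+1-\nu});
$$

*(b) for even $p-\nu$,*

$$
\begin{aligned}
b_\nu(h)={}&\boldsymbol e_{\nu+1}^\top\boldsymbol S^{-1}\widetilde{\boldsymbol\mu}\,\frac{\nu!}{(p+2)!}\Big[m^{(p+2)}(x)+(p+2)m^{(p+1)}(x)\frac{f_X'(x)}{f_X(x)}\Big]h^{p+2-\nu}\\
&-\boldsymbol e_{\nu+1}^\top\boldsymbol S^{-1}\widetilde{\boldsymbol S}\boldsymbol S^{-1}\boldsymbol\mu\,\frac{\nu!}{(p+1)!}m^{(p+1)}(x)\frac{f_X'(x)}{f_X(x)}h^{p+2-\nu}+o(h^{p+2-\nu}).
\end{aligned}
$$

When $v>0$, dividing (3.2) by $\sigma_\nu$ gives Theorem 3.1 of DFC, with

$$
\mathrm{Bias}\{\widehat m^{(\nu)}(x)\}=b_\nu(h),\qquad
\mathrm{var}\{\widehat m^{(\nu)}(x)\}=\frac{\sigma_\nu^2}{nh^{2\beta+2\nu+1}}.
$$

As in DFC, these are the mean and variance of the approximating normal law. By the convergence of types theorem, any other nonrandom centering that yields a standard normal limit differs from $b_\nu(h)$ by a vanishing fraction of the standard deviation.

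**Remark 3.1.** *Reading the original statement.* The condition $v>0$ is tacit in DFC, whose check of Lyapounov's condition divides by the leading variance term. It cannot simply be dropped from the standardized statement: if $Y$ is constant, the estimator is exact whenever $\widehat{\boldsymbol S}_n$ is nonsingular. Also, the definition of $\boldsymbol S^*$ in their section 3.1 carries an extra factor $(-1)^\ell$, which would make some diagonal entries negative. We use the factor $i^{\ell-k}=(-1)^\ell i^{-k-\ell}$ found in their Lemma B.4 and in the proof of their Proposition A.2.

**Remark 3.2.** *The range of bandwidths.* For odd $p-\nu$, Lemma A.1 of DFC assumes in effect that $nh^{2\beta+2p+3}$ stays away from zero. It leaves a remainder $O_P(h^{p+3})$, and this bound is of smaller order than the standard deviation only if $nh^{2\beta+2p+7}\to0$. Neither restriction appears in their theorem. Since (2.2) has no remainder, our proof covers every bandwidth that their statement allows.

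## 4 Generalizations

Two extensions require only a change of notation in the proof.

### 4.1 Complex tail constants

Let the limit $c$ in (R1) be any nonzero complex number. In the proof of Lemma A.1 below, $h^\beta/\phi_U(-t/h)$ then tends to $|t|^\beta/\bar c$ for $t>0$ and to $|t|^\beta/c$ for $t<0$. Hence Theorem 3.1 holds with $|c|^2$ in place of $c^2$. This covers Gamma errors of any shape $\beta>1$, for which $\phi_U(t)=(1-it)^{-\beta}$ and $c=e^{i\pi\beta/2}$.

### 4.2 Estimation at an endpoint

Suppose that $f_X$ vanishes to the left of $x$, and that Condition R holds with $f_X$ and $m$ restricted to $[x,\infty)$ and with one-sided derivatives at $x$. Define $\boldsymbol S_B$ and $\boldsymbol\mu_B$ like $\boldsymbol S$ and $\boldsymbol\mu$, using the moments $\int_0^\infty u^kK(u)\,du$, and assume that $\boldsymbol S_B$ is nonsingular.

The integrals in (A.1) and (A.3) now run over $u>0$, while Lemmas A.1 and A.2 are unaffected. Thus (3.2) and expansion (a) hold for both parities of $p-\nu$, with $\boldsymbol S_B,\boldsymbol\mu_B$ replacing $\boldsymbol S,\boldsymbol\mu$ and with $\boldsymbol S^*$ unchanged.

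## 5 Concluding Remarks

For ordinary smooth errors of order $\beta>1$, the theorem splits into a deterministic calculation free of the measurement error and a central limit theorem driven by one $L^2$ limit. Identity (2.2) replaces the stochastic matrix expansion. Lemmas A.1 and A.2 replace the integration by parts, the kernel envelopes, the approximation lemma of Fan (1991) and the bounds on higher moments. Lemma A.1 relies on polynomial decay of $\phi_U$, and we make no claim about supersmooth errors, which DFC treat in a separate theorem.

## A Appendix

Condition R is in force throughout.

### A.1 Derivation of the expected normal equations

We first verify the unbiased score property on which DFC based their construction. Put $V=(X-x)/h$. By independence, $E(e^{-itZ}|X,Y)=e^{-itV}\phi_U(-t/h)$. Fubini's theorem, justified by (3.1), and Fourier inversion give

$$
E\{K_{U,k}(Z)|X,Y\}=\frac1{2\pi}\int e^{-itV}\psi_k(t)\,dt=V^kK(V).
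$$

The last equality holds almost surely, since inversion holds almost everywhere and $V$ has a density. With $\boldsymbol r(u)=(1,u,\ldots,u^p)^\top$, it follows that

$$
\begin{aligned}
E\widehat{\boldsymbol S}_n&=\int\boldsymbol r(u)\boldsymbol r(u)^\top K(u)f_X(x+hu)\,du\equiv\boldsymbol A(h),\\
E\widehat{\boldsymbol T}_n&=\int\boldsymbol r(u)\,m(x+hu)K(u)f_X(x+hu)\,du .
\end{aligned} \tag{A.1}
$$

By dominated convergence, $\boldsymbol A(h)\to f_X(x)\boldsymbol S$. Hence $\boldsymbol\theta_h$ is defined for small $h$.

### A.2 Proofs of the results of section 3

We prove the theorem first. The three results it uses come afterwards and are independent of one another.

*Proof of Theorem 3.1.* By (2.3) and Lemma A.1, the entry of $\widehat{\boldsymbol S}_n$ built from $K_{U,k}$ has variance at most

$$
\frac{E\,K_{U,k}^2(Z)}{nh^2}\le\frac{\|f_U\|_\infty}{nh}\int K_{U,k}^2=O\Big(\frac1{nh^{2\beta+1}}\Big)\to0 .
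$$

Thus $\widehat{\boldsymbol S}_n\to f_X(x)\boldsymbol S$ in probability, and $\widehat{\boldsymbol S}_n$ is nonsingular with probability tending to one. On that event, (2.2) reads

$$
\sqrt{nh^{2\beta+1}}\,(\widehat{\boldsymbol\theta}-\boldsymbol\theta_h)
=\widehat{\boldsymbol S}_n^{-1}\frac1{\sqrt{nh}}\sum_{j=1}^n\boldsymbol g_n(Y_j,Z_j),\qquad
\boldsymbol g_n(y,z)=h^\beta\boldsymbol K_U(z)(y\boldsymbol e_1-\boldsymbol\theta_h),
$$

with $E\boldsymbol g_n(Y,Z)=0$.

The factor $h^\beta\boldsymbol K_U(z)$ converges in $L^2(dz)$ by Lemma A.1, and its first column tends to the function $\boldsymbol J$ of that lemma. The factor $y\boldsymbol e_1-\boldsymbol\theta_h$ converges to $\{y-m(x)\}\boldsymbol e_1$ in $L^2$ of the law of $Y$, by Proposition A.1 and $EY^2<\infty$. Since $\lambda$ is a product measure,

$$
\boldsymbol g_n\to\boldsymbol g\ \text{ in }L^2(\lambda),\qquad \boldsymbol g(y,z)=\{y-m(x)\}\boldsymbol J(z).
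$$

Lemma A.2 therefore applies, and the limiting covariance factorizes:

$$
\int\boldsymbol g\boldsymbol g^\top w_0\,d\lambda
=E\big[\{Y-m(x)\}^2f_U(x-X)\big]\int\boldsymbol J\boldsymbol J^\top dz=v\boldsymbol S^* .
$$

By Slutsky's lemma,

$$
\sqrt{nh^{2\beta+1}}\,(\widehat{\boldsymbol\theta}-\boldsymbol\theta_h)\xrightarrow{\mathcal L}
N\big(0,\;v f_X^{-2}(x)\,\boldsymbol S^{-1}\boldsymbol S^*\boldsymbol S^{-1}\big). \tag{A.2}
$$

Multiplying (A.2) by $\nu!\,\boldsymbol e_{\nu+1}^\top$ gives (3.2). As $\boldsymbol S^*$ is positive definite by Lemma A.1, $\sigma_\nu^2>0$ exactly when $v>0$. Parts (a) and (b) are proved in Proposition A.1. $\square$

**Lemma A.1.** *For $0\le k\le2p$, $h^\beta K_{U,k}$ converges in $L^2(\mathbb R)$ to a real function $J_k$ as $h\to0$. With $\boldsymbol J=(J_0,\ldots,J_p)^\top$, we have $\int\boldsymbol J\boldsymbol J^\top dz=\boldsymbol S^*$, and this matrix is positive definite.*

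*Proof.* By (2.1), $h^\beta K_{U,k}$ is the inverse Fourier transform of $h^\beta\psi_k(t)/\phi_U(-t/h)$. By (R1) and $\phi_U(-s)=\overline{\phi_U(s)}$, the latter tends to $|t|^\beta\psi_k(t)/c$ for each $t\ne0$. By (3.1) and dominated convergence, it does so in $L^2$. Plancherel's theorem now gives the limit $J_k$, which is real because $K_{U,k}$ is, and

$$
\int J_kJ_\ell=\frac1{2\pi c^2}\int|t|^{2\beta}\psi_k(t)\overline{\psi_\ell(t)}\,dt .
$$

Since $\phi_K$ is real, $\psi_k\overline{\psi_\ell}=i^{\ell-k}\phi_K^{(k)}\phi_K^{(\ell)}$, so these are the entries of $\boldsymbol S^*$.

If $\sum_ka_kJ_k=0$, then $\sum_ka_k\psi_k=0$, and so $(\sum_ka_ku^k)K(u)=0$ almost everywhere. As $K\neq0$ on a set of positive measure, every $a_k$ vanishes. Hence $\boldsymbol S^*$ is the Gram matrix of linearly independent functions. $\square$

**Lemma A.2.** *Let $\boldsymbol g_n(y,z)$ be $\mathbb R^{p+1}$-valued functions with $E\boldsymbol g_n(Y,Z)=0$ and $\boldsymbol g_n\to\boldsymbol g$ in $L^2(\lambda)$. Then*

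$$
\frac1{\sqrt{nh}}\sum_{j=1}^n\boldsymbol g_n(Y_j,Z_j)\xrightarrow{\mathcal L}N\Big(0,\int\boldsymbol g\boldsymbol g^\top w_0\,d\lambda\Big).
$$

*Proof.* We use the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) in the following form. For each $n$, let $\boldsymbol\xi_{n,1},\ldots,\boldsymbol\xi_{n,n}$ be i.i.d. centered vectors. If $nE(\boldsymbol\xi_{n,1}\boldsymbol\xi_{n,1}^\top)\to\boldsymbol\Sigma$ and $nE(|\boldsymbol\xi_{n,1}|^21\{|\boldsymbol\xi_{n,1}|>\epsilon\})\to0$ for every $\epsilon>0$, then $\sum_j\boldsymbol\xi_{n,j}$ converges in law to $N(0,\boldsymbol\Sigma)$. Take $\boldsymbol\xi_{n,j}=(nh)^{-1/2}\boldsymbol g_n(Y_j,Z_j)$.

Since $f_U$ is bounded and continuous, the weights $w_h$ are uniformly bounded and tend pointwise to $w_0$. Therefore

$$
\boldsymbol g_n\boldsymbol g_n^\top w_h-\boldsymbol g\boldsymbol g^\top w_0
=(\boldsymbol g_n\boldsymbol g_n^\top-\boldsymbol g\boldsymbol g^\top)w_h+\boldsymbol g\boldsymbol g^\top(w_h-w_0)\to0\quad\text{in }L^1(\lambda),
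$$

by the Cauchy–Schwarz inequality for the first term and dominated convergence for the second. By (2.3), $nE(\boldsymbol\xi_{n,1}\boldsymbol\xi_{n,1}^\top)=\int\boldsymbol g_n\boldsymbol g_n^\top w_h\,d\lambda$, so the covariances have the stated limit.

Let $H_n=\{|\boldsymbol g_n|>\epsilon\sqrt{nh}\}$. Since $nh\to\infty$, we have $\lambda(H_n)\le(\epsilon^2nh)^{-1}\int|\boldsymbol g_n|^2d\lambda\to0$. By (2.3) and the trace of the same $L^1$ limit,

$$
nE\big(|\boldsymbol\xi_{n,1}|^21\{|\boldsymbol\xi_{n,1}|>\epsilon\}\big)
=\int_{H_n}|\boldsymbol g_n|^2w_h\,d\lambda=\int_{H_n}|\boldsymbol g|^2w_0\,d\lambda+o(1).
$$

This tends to zero, because $|\boldsymbol g|^2w_0$ is a fixed integrable function. $\square$

**Proposition A.1.** *As $h\to0$, $\boldsymbol\theta_h\to m(x)\boldsymbol e_1$, and $b_\nu(h)$ satisfies (a) and (b) of Theorem 3.1.*

*Proof.* Define $q$ by

$$
m(x+s)=\sum_{j=0}^p\frac{m^{(j)}(x)}{j!}s^j+s^{p+1}q(s),\qquad q(0)=\frac{m^{(p+1)}(x)}{(p+1)!}.
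$$

By (R4), Lagrange's form of the remainder shows that $q$ is bounded, and Peano's form shows that $q'(0)=m^{(p+2)}(x)/(p+2)!$. Substituting this expansion, with $s=hu$, into (A.1) gives

$$
\begin{gathered}
\boldsymbol\theta_h=\Big(\frac{h^jm^{(j)}(x)}{j!}\Big)_{0\le j\le p}+h^{p+1}\boldsymbol d(h),\qquad \boldsymbol d(h)=\boldsymbol A(h)^{-1}\boldsymbol B(h),\\
\boldsymbol B(h)=\int\boldsymbol r(u)u^{p+1}K(u)\,q(hu)f_X(x+hu)\,du .
\end{gathered} \tag{A.3}
$$

Every entry of $\boldsymbol A(h)$ and $\boldsymbol B(h)$ has the form $\int u^jK(u)F(hu)\,du$, where $j\le2p+1$ and $F$ is bounded and differentiable at $0$. Such an $F$ satisfies $|F(s)-F(0)|\le C|s|$ for all $s$. By dominated convergence, the integral has value $\mu_jF(0)$ and derivative $\mu_{j+1}F'(0)$ at $h=0$. Writing $f=f_X(x)$ and $f'=f_X'(x)$, we get

$$
\boldsymbol A(0)=f\boldsymbol S,\quad\boldsymbol A'(0)=f'\widetilde{\boldsymbol S},\quad
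\boldsymbol B(0)=q(0)f\boldsymbol\mu,\quad\boldsymbol B'(0)=\{q'(0)f+q(0)f'\}\widetilde{\boldsymbol\mu}.
$$

Hence $\boldsymbol d$ is differentiable at $0$, with $\boldsymbol d(0)=q(0)\boldsymbol S^{-1}\boldsymbol\mu$ and

$$
\boldsymbol d'(0)=\boldsymbol A(0)^{-1}\{\boldsymbol B'(0)-\boldsymbol A'(0)\boldsymbol d(0)\}
=\Big\{q'(0)+q(0)\frac{f'}f\Big\}\boldsymbol S^{-1}\widetilde{\boldsymbol\mu}
-q(0)\frac{f'}f\,\boldsymbol S^{-1}\widetilde{\boldsymbol S}\boldsymbol S^{-1}\boldsymbol\mu .
$$

It follows from (A.3) that $\boldsymbol\theta_h\to m(x)\boldsymbol e_1$ and

$$
b_\nu(h)=\nu!\,h^{p+1-\nu}\,\boldsymbol e_{\nu+1}^\top\{\boldsymbol d(0)+h\boldsymbol d'(0)+o(h)\}.
$$

The term in $\boldsymbol d(0)$ gives (a).

For (b), let $\boldsymbol D=\mathrm{diag}\{(-1)^k\}_{0\le k\le p}$. The odd moments of $K$ vanish, so $\boldsymbol D\boldsymbol S=\boldsymbol S\boldsymbol D$ and $\boldsymbol D\boldsymbol\mu=(-1)^{p+1}\boldsymbol\mu$. Thus $\boldsymbol D\boldsymbol d(0)=(-1)^{p+1}\boldsymbol d(0)$, which forces $\boldsymbol e_{\nu+1}^\top\boldsymbol d(0)=0$ when $p-\nu$ is even. The term in $\boldsymbol d'(0)$ then gives (b). $\square$
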